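# Composite quantile regression for a distributed system with a small pilot sample and diverging dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When $N$ observations are stored non-randomly on several workers, composite quantile regression (CQR) can be carried out by fitting a pilot sample of size $n$ and updating the fit once. The efficiency theorem of Jin, Hao and Chen for this scheme requires a fixed dimension $p$ and $n/\sqrt N\to\infty$. We construct a different update, with the same three rounds of communication, from a Fourier identity that yields an exact linear equation for the pilot error.

Suppose that the covariates are sub-Gaussian, and that the errors are independent of them, have a positive continuous density at the chosen quantiles, and have a characteristic function without zeros. If $p^2=o(N)$, then $n/p\to\infty$ suffices for every contrast of the suitably tuned estimator to have the classical linear expansion and normal limit of CQR. Storage is arbitrary, and each worker returns $O(p^2\log N)$ numbers. With $O(p^2\log^3N)$ numbers, the range extends to $p\log^6N=o(N)$. The condition on the characteristic function can be dropped at the price of a factor $N^{o(1)}$ in the conditions on $n$ and $p$. If the errors have finite Fisher information, a variant attains the information bound.

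We also prove a converse for Gaussian covariates and errors with a Gaussian component. If $n=O(p)$, $n=o(N)$ and $N$ is polynomial in $p$, no procedure based on additive summaries of $N^\gamma$ bits, $\gamma<1/2$, has the expansion uniformly in the slope.

**Keywords** Characteristic function · Communication efficiency · Distributed system · Pilot sample · Statistical efficiency

## 1 Introduction

### 1.1 Background

Large data sets are usually kept on several machines, and a record tends to go to a machine because of when or where it was collected. The data on one machine then need not resemble the whole. We consider $K$ workers that hold the records and exchange messages with one master. The aim is to estimate the slope of a linear model as accurately as if the records had been pooled, with few exchanges and no assumption on who holds which record.

For least squares this is easy, since the pooled estimator is a function of a few sums. It is harder for robust methods such as the composite quantile regression (CQR) of Zou and Yuan (2008), which needs no moments of the errors.

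### 1.2 Related works

One-shot methods average local fits (Jiang et al. 2018; Volgushev et al. 2019). Surrogate-loss methods iterate, letting one worker's data stand in for the pooled curvature (Jordan et al. 2019; Tan et al. 2022; Chen et al. 2023). Both rely on local samples being representative. Chen et al. (2019) repair a crude initial value by repeatedly aggregating smoothed moments. Iterative methods for heterogeneous workers are given by Li and Wang (2026) and Wu and Shi (2026). Each refinement costs further communication.

The pilot method needs only one pass over the data. The master fits a small random sample and applies a one-step correction in the tradition of Bickel (1975). Pan et al. (2022) developed it for a single quantile.

The closest work to ours is Jin et al. (2025). Their Theorem 1 states that the one-step CQR estimator has the limit law of the pooled estimator when $p$ is fixed, the error density has a bounded derivative, and
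$$n/\sqrt N\to\infty,\qquad n/N^{4/5}\to0 .$$
Jin and Liang (2026), known to us through Wu and Shi (2026), bring convolution smoothing and Poisson subsampling to the same problem.

Our construction borrows several tools. Covariance matrices reweighted by $e^{\mathrm itx}$ are Hessians of a log characteristic function, up to sign. They were used for source separation by Yeredor (2000) and for errors-in-variables regression by Ben-Moshe (2021). Smoothed quantile scores are studied by Fernandes et al. (2021) and He et al. (2023). Huggins et al. (2017) obtain additive summaries by polynomial approximation of a likelihood.

### 1.3 Motivations and contributions

The usual update neglects a term that is quadratic in the pilot error. This term has order $p/n$ and must be small compared with $N^{-1/2}$. Expanding to higher order would weaken the requirement, but a term of order $d$ involves a moment tensor with about $p^{d+1}$ entries. We remove the terms of all orders using only $p\times p$ matrices.

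The first three results below assume sub-Gaussian covariates, errors independent of the covariates, and a positive continuous error density at the chosen quantiles. They hold for any $K$ and any storage, including storage that depends on the responses. Throughout, $n=o(N)$.

1. **Pilot size.** If the characteristic function of the errors has no zeros and $p^2=o(N)$, the condition $n/p\to\infty$ replaces $n/\sqrt N\to\infty$ (Theorem 1). Without the condition on zeros, it suffices that $n/p$ and $N/p^2$ exceed $\exp(\log^{0.6}N)$. For fixed $p$, a finite nonsingular covariance of the covariates is enough (Corollary 1).
2. **Dimension.** With messages longer by a factor $\log^2N$, the quantity $p^2$ in these conditions can be replaced by $p\log^6N$ (Theorem 2).
3. **Variance.** If the errors also have finite Fisher information, the same conditions allow the information bound to be attained (Theorem 3).
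4. **Necessity.** For Gaussian covariates, errors with a Gaussian component and $N$ polynomial in $p$, a pilot of size $O(p)$ does not suffice for any additive procedure with $N^\gamma$ bits, $\gamma<1/2$, to reproduce the CQR expansion (Theorem 4).

Section 2 sets up the problem. Section 3 gives the estimator and the theorems, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Problem statement

### 2.1 Standard composite quantile regression

Let $(X_i,Y_i)$, $i=1,\dots,N$, be independent copies of $(X,Y)$, where
$$Y=X^{\mathrm T}\beta+\varepsilon .\tag{1}$$
The vector $X\in\mathbb R^p$ has mean $\mu$ and covariance $\Sigma$. The error $\varepsilon$ is independent of $X$, with distribution function $F$ and characteristic function $\varphi$. The dimension, $\beta$ and the law of $X$ may change with $N$. The law $F$ and the levels $0<\tau_1<\dots<\tau_M<1$ are fixed.

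With $\rho_\tau(t)=t(\tau-1\{t<0\})$, the global CQR estimator minimizes
$$\sum_{m=1}^M\sum_{i=1}^N\rho_{\tau_m}(Y_i-b_m'-X_i^{\mathrm T}\beta')\tag{2}$$
over $(b_1',\dots,b_M',\beta')$. Let $b_m=F^{-1}(\tau_m)$, let $f$ be the error density, and put
$$\psi_0(e)=\sum_{m=1}^M(\tau_m-1\{e<b_m\}),\qquad d_0=\sum_{m=1}^Mf(b_m).\tag{3}$$

For fixed $p$, under the usual regularity conditions (Zou and Yuan 2008), the global estimator satisfies
$$\sqrt N\,a^{\mathrm T}(\hat\beta-\beta)=\frac1{d_0\sqrt N}\sum_{i=1}^Na^{\mathrm T}\Sigma^{-1}(X_i-\mu)\psi_0(\varepsilon_i)+o_p(1)\tag{4}$$
for contrasts normalized by $a^{\mathrm T}\Sigma^{-1}a=1$. The limit law is $N(0,\sigma_0^2)$, where
$$\sigma_0^2=\frac{\sum_{m,m'}\min(\tau_m,\tau_{m'})\{1-\max(\tau_m,\tau_{m'})\}}{\{\sum_mf(b_m)\}^2}.$$
Expansion (4) is our target in every dimension.

### 2.2 Distributed composite quantile regression

Worker $k$ holds the records indexed by $\mathcal S_k$. The partition $\mathcal S_1,\dots,\mathcal S_K$ of $\{1,\dots,N\}$ may depend on all the data.

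The pilot $\mathcal P$ is a uniformly random set of $n$ indices. To draw it, the master allocates the $n$ places by the multivariate hypergeometric law, and each worker samples without replacement. Thus $\mathcal P$ is independent of the data. Let $(\hat b_{\mathcal P},\hat\beta_{\mathcal P})$ minimize (2) restricted to $\mathcal P$, and write
$$\delta=\beta-\hat\beta_{\mathcal P},\qquad u=X^{\mathrm T}\delta,\qquad r=Y-X^{\mathrm T}\hat\beta_{\mathcal P}=\varepsilon+u .$$

A pilot procedure has three rounds: the pilot is uploaded, the master broadcasts, and the workers return summaries. We call it *additive with $B$ bits* if it has the following form. After seeing the pilot, the master chooses an abelian group with at most $2^B$ elements and a map $\Upsilon$ from $\mathbb R^{p+1}$ into it. The estimate is a function of the pilot and of $\sum_{i\notin\mathcal P}\Upsilon(X_i,Y_i)$. The master may randomize.

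Pooled sample moments in fixed-point arithmetic, such as those of Jin et al. (2025), are summaries of this kind. Their value does not depend on the storage.

## 3 Fourier-corrected pilot composite quantile regression

### 3.1 Fourier-corrected pilot estimator

For an integer $T\ge2$, let $\Psi$ be the class of real functions
$$\psi(e)=\int_{-T}^Tc(t)e^{\mathrm ite}\,dt,\qquad c(-t)=\overline{c(t)},\quad |c(t)|\le MT .$$
Up to an additive constant, we approximate $\psi_0$ by
$$\psi(e)=\sum_{m=1}^M\sigma_T(e-\hat b_{\mathcal P,m}),\qquad \sigma_T(x)=\frac1\pi\int_{1/T}^T\Big(1-\frac tT\Big)\frac{\sin tx}{t}\,dt .\tag{5}$$
This function belongs to $\Psi$. Its coefficient is $c(t)=(1-|t|/T)\sum_me^{-\mathrm it\hat b_{\mathcal P,m}}/(2\pi\mathrm it)$ for $1/T\le|t|\le T$, and zero elsewhere.

Regard the pilot as fixed. Put $g(t)=Ee^{\mathrm itu}$, $\Phi(t)=Ee^{\mathrm itr}=\varphi(t)g(t)$, and
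$$\mu(t)=\frac{E(Xe^{\mathrm itu})}{Ee^{\mathrm itu}},\qquad V(t)=\frac{E(XX^{\mathrm T}e^{\mathrm itu})}{Ee^{\mathrm itu}}-\mu(t)\mu(t)^{\mathrm T}.\tag{6}$$
Transposes are taken without conjugation.

**Proposition 1** *Suppose that $E\|X\|^2<\infty$ and that $g$ has no zero in $[-T,T]$. For every $\psi\in\Psi$,*
$$\operatorname{Cov}\{X,\psi(r)\}=\Big\{\mathrm i\int_{-T}^Tc(t)\Phi(t)\int_0^tV(s)\,ds\,dt\Big\}\delta .\tag{7}$$
*If $|t|\le T$ and $\varphi(t)\ne0$, replacing $u$ by $r$ in (6) changes neither $\mu(t)$ nor $V(t)$.*

Equation (7) has no remainder, and $V(t)$ can be estimated from the observed residuals wherever $\varphi(t)\neq0$. Moreover, $V$ is a function of one variable, whatever the dimension, so it can be interpolated from few values.

Let $\Delta\to\infty$ be a tuning sequence with $\Delta\le n/p$, and set
$$J=\lceil3\log N/\log\Delta\rceil .$$
Let $s_1,\dots,s_J$ be the Gauss–Legendre nodes of $[-t_0,t_0]$, where $t_0\le T$. Let $\ell_1,\dots,\ell_J$ be the corresponding Lagrange polynomials, and put
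$$q_j(t)=\int_0^t\ell_j(s)\,ds,\qquad \chi_j(e)=\mathrm i\int_{-T}^Tc(t)q_j(t)e^{\mathrm ite}\,dt .$$

For a set $\mathcal B$ of non-pilot records, write $P_{\mathcal B}$ for the average over $\mathcal B$. Define
$$\hat V_j=\frac{P_{\mathcal B}(XX^{\mathrm T}e^{\mathrm is_jr})}{P_{\mathcal B}e^{\mathrm is_jr}}-\frac{P_{\mathcal B}(Xe^{\mathrm is_jr})\,P_{\mathcal B}(Xe^{\mathrm is_jr})^{\mathrm T}}{(P_{\mathcal B}e^{\mathrm is_jr})^2},$$
$$\hat S=P_{\mathcal B}\{X\psi(r)\}-P_{\mathcal B}X\,P_{\mathcal B}\psi(r),\qquad \hat H=\operatorname{Re}\sum_{j=1}^J\{P_{\mathcal B}\chi_j(r)\}\hat V_j .\tag{8}$$
Taking all non-pilot records as $\mathcal B$ gives the estimator
$$\hat\beta_{\mathrm F}=\hat\beta_{\mathcal P}+\hat H^{-1}\hat S .\tag{9}$$
The correction is set to zero if it is undefined.

**Algorithm 1** Fourier-corrected pilot composite quantile regression

- **Step 1: Pilot fit**
  1. The workers send the records in $\mathcal P$ to the master (round 1).
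  2. The master computes $\hat b_{\mathcal P}$ and $\hat\beta_{\mathcal P}$.
- **Step 2: Correction**
  1. The master broadcasts the pilot fit, $T$, $t_0$ and $J$ (round 2).
  2. Each worker returns the sums, over its non-pilot records, of $1$, $X$, $\psi(r)$, $X\psi(r)$ and, for each $j$, of $\chi_j(r)$, $e^{\mathrm is_jr}$, $Xe^{\mathrm is_jr}$, $XX^{\mathrm T}e^{\mathrm is_jr}$ (round 3).
  3. The master adds the messages and computes (9).

Each message in round 3 consists of $O(Jp^2)$ real numbers.

For larger $p$ we use a batched version, based on the averaging idea of Polyak and Juditsky (1992). Let $R=\lceil\log^2N\rceil$ and $R_0=\lceil\log N\rceil$. The workers give each non-pilot record an independent uniform label in $\{1,\dots,R\}$, and report the sums separately for each label. Let $\hat S_l,\hat H_l$ be (8) for label $l$. Starting from $\theta_1=0$, the master computes
$$\theta_l=\theta_{l-1}+\hat H_1^{-1}(\hat S_l-\hat H_l\theta_{l-1}),\qquad \hat\beta_{\mathrm B}=\hat\beta_{\mathcal P}+\frac1{R-R_0}\sum_{l=R_0+1}^R\theta_l .\tag{10}$$
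This recursion needs no further communication.

### 3.2 Theoretical results

We use the following conditions.

**(A1)** $\Sigma$ is positive definite, and $E\exp\{(v^{\mathrm T}X)^2/\kappa^2\}\le2$ whenever $v^{\mathrm T}\Sigma v=1$. Here $\log\kappa=o(\log\Delta)$; a constant $\kappa$ is allowed.

**(A2)** Near each $b_m$, $F$ has a density $f$ that is positive and continuous at $b_m$.

**(A3)** $\Delta\to\infty$ and $\Delta p\le n=o(N)$.

**(A4)** $T\to\infty$ and, with $\lambda=\min_{|t|\le t_0}|\varphi(t)|$, one of the following holds:

- (a) $t_0=T$ and $\log(T/\lambda)=o(\log\Delta)$;
- (b) $t_0=1/T$ and $\log T\,\log N=o(\log^2\Delta)$.

**Remark 1** If $\varphi$ has no zeros, (a) holds for any $\Delta\to\infty$ when $T$ grows slowly enough. The choice $T=\lceil\log\log\Delta\rceil$ works whenever $|\varphi(t)|\ge\exp\{-C(1+|t|^C)\}$. This covers all normal scale mixtures, including the four error laws simulated by Jin et al. (2025).

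Case (b) places no restriction on $\varphi$. It holds with $T=\lceil\log N\rceil$ whenever $\Delta\ge\exp(\log^{0.6}N)$. If $\Delta=N^c$, then $J=\lceil3/c\rceil$, and the messages have the same order $O(p^2)$ as in the original method.

**Theorem 1** *Assume (A1)–(A4) and $\Delta p^2\le N$. For any storage, any sequence of slopes and any deterministic contrasts with $a^{\mathrm T}\Sigma^{-1}a=1$, the estimator $\hat\beta_{\mathrm F}$ satisfies (4), and*
$$\sqrt N\,a^{\mathrm T}(\hat\beta_{\mathrm F}-\beta)\xrightarrow{d}N(0,\sigma_0^2).$$

If $\varphi$ has no zeros, we may take $\Delta=\min(n/p,N/p^2)$. The size conditions then reduce to $n/p\to\infty$, $n=o(N)$ and $p^2=o(N)$.

**Corollary 1** *Let $p$ and the law of $X$ be fixed, with finite positive definite covariance. If records with $\|X_i\|>\log\Delta$ are discarded, Theorem 1 holds without (A1).*

Thus, in fixed dimension and under (A2), a pilot of size $N^c$ suffices for any $c\in(0,1)$, with a bounded number of entries per message. If $\varphi$ has no zeros, $n$ may diverge arbitrarily slowly, with $O(\log N)$ entries.

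**Theorem 2** *Assume (A1)–(A4) and $\Delta p\log^6N\le N$. The conclusions of Theorem 1 hold for $\hat\beta_{\mathrm B}$, whose messages in round 3 have $O(p^2\log^3N)$ entries.*

The pilot can also be used to learn the score, following the adaptive principle of Bickel (1982) and the criterion of Cox (1985). Let $\Psi^\circ\subset\Psi$ consist of the functions whose $c$ is constant on each interval $(l/T,(l+1)/T)$, $l\in\mathbb Z$. Such a function is described by $O(T^2)$ numbers, which are added to the broadcast.

**Theorem 3** *In addition to the conditions of Theorem 1 or 2, suppose that $F$ has an absolutely continuous density with $\mathcal I=\int f'^2/f<\infty$. Replace (5) by a minimizer of $P_{\mathcal P}\{\psi(r)^2-2\psi'(r)\}$ over $\Psi^\circ$. Then the corresponding estimator satisfies (4) with $\psi_0=-f'/f$ and $d_0=\mathcal I$, and its limit law is $N(0,1/\mathcal I)$. Moreover, $1/\mathcal I\le\sigma_0^2$.*

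The last theorem is a converse.

**Theorem 4** *Let $X\sim N(0,I_p)$ and $\varepsilon=\varepsilon'+\varepsilon''$, where $\varepsilon'\sim N(0,1)$ and $\varepsilon''$ is independent of $\varepsilon'$ with any fixed law. Let $d_0\neq0$, and let $\psi_0\in L^2(F)$ be centred and not almost everywhere equal to a polynomial; the pair (3) is an example. Suppose that, for constants $A<\infty$ and $\gamma<1/2$,*
$$n\le Ap,\qquad n=o(N),\qquad N\le p^A,\qquad 1\le B\le N^\gamma .$$
*For every additive procedure with $B$ bits, there is a sequence of slopes with $\|\beta\|\le1$ along which (4) fails for $a=(1,0,\dots,0)^{\mathrm T}$.*

**Remark 2** Consider the model of Theorem 4 with $\varphi$ free of zeros, for example with $\varepsilon''$ zero or Cauchy. Let $N^c\le p\le N^{1/4-c}$ for some $c>0$. After rounding, $\hat\beta_{\mathrm F}$ is additive with $O(p^2\log^2N)$ bits (Appendix A.3). In this range, $n/p\to\infty$ is therefore the exact threshold for (4) among additive procedures with $N^{1/2-c}$ bits.

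The converse concerns the expansion, and not merely the variance. For normal errors, pooled least squares has a smaller variance than CQR and needs no pilot.

## 4 Conclusion

The requirement $n/\sqrt N\to\infty$ belongs to the usual one-step update, and not to the pilot scheme itself. With sub-Gaussian covariates, independent errors satisfying (A2), a characteristic function without zeros and $p\log^6N=o(N)$, any diverging number of pilot records per covariate is enough. Theorem 4 shows that additive summaries of moderate length cannot in general do with fewer.

Three limits should be noted. First, identity (7) uses the independence of errors and covariates, which Jin et al. (2025) also assume. Second, if $\varphi$ has zeros our conditions lose a factor $N^{o(1)}$, and we do not know whether this is necessary. Third, the converse does not cover non-additive messages. All results are asymptotic, and finite-sample tuning has not been studied here.

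## Appendix

The procedures are equivariant under invertible linear maps of $X$, so we take $\Sigma=I$ and $\|a\|=1$. Then $\kappa\ge1$, $\|\mu\|\le\kappa$, and $E(v^{\mathrm T}X)^4\le C\kappa^4$ for unit $v$. Matrix norms are operator norms. Put
$$L=\log N,\quad p_*=p+L,\quad \eta=\Delta^{-2/5},\quad X^\circ=X-\mu,$$
$$\Gamma=\sup_{|t|\le T}\sum_j|q_j(t)|,\qquad \Xi=\max\{\kappa,T,\Gamma,1/\lambda\}.$$

We write $x\lesssim y$ if $x\le C\Xi^Cy$ for large $N$, with $C$ depending only on $F$ and the levels. Note that $\Delta\le N$ and that, uniformly over $\Psi$,
$$\|\psi\|_\infty+\|\psi'\|_\infty+\sum_j\|\chi_j\|_\infty\lesssim1 .\tag{11}$$

### A.1 Four lemmas

Conditions (A1)–(A4) are assumed in this subsection.

**Lemma 1** *We have $\log\Xi=o(\log\Delta)$. Hence $0\le x\lesssim\Delta^{-c}$ with $c>0$ implies $x\to0$.*

*Proof.* Only $\Gamma$ needs attention, and we use the quadrature argument of Erdős and Turán (1937). For each $t$, $\sum_j|q_j(t)|=\int_0^tQ$ for some polynomial $Q=\sum_j\pm\ell_j$. Gauss quadrature is exact for $Q^2$, so $\int_{-t_0}^{t_0}Q^2=2t_0$. In case (a), Cauchy–Schwarz gives $\Gamma\le2T$.

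In case (b), expand $Q(s)=\sum_{l<J}\alpha_lP_l(s/t_0)$ in Legendre polynomials. Then $\sum_l\alpha_l^2/(2l+1)=1$, and $|P_l(x)|\le(2T^2)^l$ for $|x|\le T^2$. Hence $|Q|\le J(2T^2)^{J-1}$ on $[-T,T]$, and $\Gamma\le(2T)^{2J}$. Since $J\le4L/\log\Delta$, the logarithm of this bound is $o(\log\Delta)$. ∎

**Lemma 2** *We have $\|\delta\|=O_p(\Delta^{-1/2})$. With moments taken over a fresh error, the score (5) satisfies*
$$\operatorname{Var}\{\psi(\varepsilon)-\psi_0(\varepsilon)\}\xrightarrow{p}0,\qquad E\psi'(\varepsilon)\xrightarrow{p}d_0 .\tag{12}$$

*Proof.* For a trial parameter, let $U_m=b_m'-b_m+X^{\mathrm T}(\beta'-\beta)$ and $\nu^2=\sum_mEU_m^2$. The expected excess loss per record is
$$\sum_mE\int_0^{U_m}\{F(b_m+s)-\tau_m\}\,ds\ \ge\ c\sum_mE\big(U_m^21\{|U_m|\le c\}\big)$$
for some $c>0$, by (A2). Since $EU_m^4\le C\kappa^4(EU_m^2)^2$, this is at least $c\nu^2/2$ when $\kappa^2\nu$ is small.

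Each $U_m$ is a linear form in $(1,X^\circ)$ whose coefficient vector has norm at most $\nu$, and $\rho_\tau$ is 1-Lipschitz. By symmetrization and contraction, the expected supremum of the centred pilot average of the excess loss, over the ball of radius $\nu$, is at most $C\nu\sqrt{p/n}$.

Take $\nu=D\Delta^{-1/2}$ with $D$ fixed. With probability at least $1-C/D$, the pilot excess loss is positive on the whole sphere of this radius. By convexity every minimizer lies inside it. Since $EU_m^2=(EU_m)^2+\|\beta'-\beta\|^2$, we obtain
$$\|\delta\|=O_p(\Delta^{-1/2}),\qquad \hat b_{\mathcal P,m}-b_m=O_p(\kappa\Delta^{-1/2}).$$

Both $\sigma_T'$ and $\sigma_T''$ are bounded by $T^2$. By Lemma 1, it is therefore enough to prove (12) with $b_m$ in place of $\hat b_{\mathcal P,m}$. The boundedness and convergence of the sine integral show that $\sigma_T(x)\to\operatorname{sign}(x)/2$ boundedly. This gives the first limit.

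Finally, $\sigma_T'$ is within $1/T$ of the Fejér kernel $(1-\cos Tx)/(\pi Tx^2)$. That kernel is a probability density and tends to zero uniformly outside each neighbourhood of the origin, with its mass concentrating there. The second limit follows from (A2). ∎

In the next two lemmas, $\psi\in\Psi$ and $\delta$ with $\|\delta\|\le\eta$ are fixed, and all bounds are uniform in them. Write
$$\mu_j=\mu(s_j),\quad V_j=V(s_j),\quad h_j=E\chi_j(r),\quad S=\operatorname{Cov}\{X,\psi(r)\},\quad H=\operatorname{Re}\sum_jh_jV_j .$$

**Lemma 3** *For large $N$, $|\Phi(s_j)|\ge\lambda/2$ and $\|\mu_j\|+\|V_j\|\lesssim1$ for all $j$. Moreover,*
$$\|S-H\delta\|\lesssim N^{-1},\qquad \|H-E\psi'(\varepsilon)I\|\lesssim\eta .$$

*Proof.* Let $\varrho=c_0/(\kappa\eta)$, where $c_0$ is a small absolute constant. For complex $z$ with $|z|\le\varrho$, the inequality $|e^{\mathrm izu}-1|\le|zu|e^{|zu|}$ and (A1) give
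$$(E|e^{\mathrm izu}-1|^2)^{1/2}\le C\kappa\eta|z|\le1/2 .$$
Hence $|g(z)|\ge1/2$, and $\mu(z)$ and $V(z)$ are analytic near this disc. Applying Cauchy–Schwarz to linear and bilinear forms in $X$ gives
$$\|\mu(z)\|\le C\kappa,\qquad \|V(z)-I\|\le C\kappa^3\eta|z|\le C\kappa^2 .\tag{13}$$
By Lemma 1, $4T/\varrho\le\Delta^{-1/3}$ eventually. The first assertions follow.

Let $\Pi(z)=\prod_j(z-s_j)$. Hermite's interpolation formula states that
$$V(s)-\sum_j\ell_j(s)V_j=\frac1{2\pi\mathrm i}\oint_{|z|=\varrho}\frac{\Pi(s)V(z)}{\Pi(z)(z-s)}\,dz .$$
For $|s|\le T$, the norm of this expression is at most $C\kappa^2(4T/\varrho)^J\le C\kappa^2/N$. Substituting in (7) and taking real parts bounds $S-H\delta$.

Since $\sum_j\ell_j=1$, we have $\sum_j\chi_j=\psi'$. Thus (11) and (13) give $\|H-E\psi'(r)I\|\lesssim\eta$. Also $|E\psi'(r)-E\psi'(\varepsilon)|\le\|\psi''\|_\infty E|u|\lesssim\eta$. ∎

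**Lemma 4** *Put $\bar\psi=\psi-E\psi(\varepsilon)$. There is a centred random vector $Z=Z(X,Y)$ with $\|EZZ^{\mathrm T}\|\lesssim\eta^2$ and the following property. Let $\mathcal B$ consist of $N_{\mathcal B}\le N$ independent records, where $p_*/N_{\mathcal B}=O(\Delta^{-1/2})$. With probability at least $1-1/N$,*
$$\|\hat H-H\|\lesssim\sqrt{p_*/N_{\mathcal B}},\qquad \hat S-\hat H\delta=\xi+\zeta,$$
*where $\xi=P_{\mathcal B}\{X^\circ\bar\psi(\varepsilon)+Z\}$ and $\|\zeta\|\lesssim\sqrt{p_*L}/N_{\mathcal B}$.*

*Proof.* Write $P=P_{\mathcal B}$ and set
$$\tilde\psi=\psi(r)-E\psi(r),\quad w_j=\frac{e^{\mathrm is_jr}}{\Phi(s_j)},\quad G_j=w_j\{(X-\mu_j)(X-\mu_j)^{\mathrm T}-V_j\}.$$
By Proposition 1, the quantities $\alpha_j=Pw_j-1$, $v_j=P\{w_j(X-\mu_j)\}$ and $D_j=PG_j$ are averages of centred variables. Direct calculation gives
$$\hat V_j-V_j=\frac{D_j}{1+\alpha_j}-\frac{v_jv_j^{\mathrm T}}{(1+\alpha_j)^2}.\tag{14}$$

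We use Bernstein's inequality (Vershynin 2018, Section 2.8). An average of $N_{\mathcal B}$ independent centred variables with sub-exponential norm at most $b$ exceeds $Cb(\sqrt{x/N_{\mathcal B}}+x/N_{\mathcal B})$ in absolute value with probability at most $2e^{-x}$.

Apply it to real and imaginary parts. Take $x=3L$ for scalars. Take $x=5p+3L$ for linear and bilinear forms over a $1/4$-net of the unit sphere with at most $9^p$ points. Since $J=O(L)$, with probability at least $1-1/N$ we have, for all $j$,
$$|\alpha_j|+|v_j^{\mathrm T}\delta|+|P\tilde\psi|\lesssim\sqrt{L/N_{\mathcal B}},\qquad |\hat h_j-h_j|\lesssim\|\chi_j\|_\infty\sqrt{L/N_{\mathcal B}},$$
$$\|v_j\|+\|D_j\|+\|PX^\circ\|\lesssim\sqrt{p_*/N_{\mathcal B}},$$
where $\hat h_j=P\chi_j(r)$. In particular, $|\alpha_j|\le1/2$ eventually. The bound on $\hat H-H$ follows from (11) and (14).

Define
$$Z=X^\circ\{\tilde\psi-\bar\psi(\varepsilon)\}-S-\operatorname{Re}\sum_j\big[\{\chi_j(r)-h_j\}V_j+h_jG_j\big]\delta .$$
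This vector is centred. We have $|\psi(r)-\psi(\varepsilon)|\lesssim|u|$, so its first two terms have $L^2$ norm $\lesssim\eta$ in every unit direction. By Minkowski's inequality and (11), so does the sum over $j$; no factor $J$ or $L$ appears.

Since $\hat S=P(X^\circ\tilde\psi)-PX^\circ P\tilde\psi$, the remainder is exactly
$$\zeta=S-H\delta-PX^\circ P\tilde\psi-\operatorname{Re}\sum_j\Big[\Big(\frac{\hat h_j}{1+\alpha_j}-h_j\Big)D_j\delta-\frac{\hat h_jv_j(v_j^{\mathrm T}\delta)}{(1+\alpha_j)^2}\Big].$$
Lemma 3, (11) and the concentration bounds give the stated estimate. ∎

### A.2 Proof of Proposition 1

Differentiating under the expectation and using $u=X^{\mathrm T}\delta$ gives $\mu'(t)=\mathrm iV(t)\delta$. By the independence of $X$ and $\varepsilon$,
$$E\{(X-\mu)e^{\mathrm itr}\}=\varphi(t)g(t)\{\mu(t)-\mu(0)\}=\mathrm i\Phi(t)\int_0^tV(s)\,ds\;\delta .$$
Integration against $c(t)$ yields (7). Replacing $u$ by $r$ multiplies each numerator and denominator in (6) by $\varphi(t)$, which proves the last assertion. ∎

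### A.3 Proof of Theorem 1 and Corollary 1

We condition on the pilot. By Lemma 2, we may assume $\|\delta\|\le\eta$.

*The linear term.* Let $\omega_i$ be weights that vanish on $\mathcal P$ and depend only on the random choice of indices and labels. Let $W$ be a matrix that is conditionally independent of the records with $\omega_i\ne0$. Suppose that, in probability,
$$\|W-d_0^{-1}I\|\to0,\qquad N\sum_{i=1}^N(\omega_i-1/N)^2\to0 .$$
We claim that
$$\sqrt N\,a^{\mathrm T}W\sum_i\omega_i\{X_i^\circ\bar\psi(\varepsilon_i)+Z_i\}=\frac1{d_0\sqrt N}\sum_{i=1}^Na^{\mathrm T}X_i^\circ\psi_0(\varepsilon_i)+o_p(1).\tag{15}$$

Subtract $\sqrt N\sum_i\omega_ia^{\mathrm T}X_i^\circ\psi_0(\varepsilon_i)/d_0$ from the left side. Since $X$ and $\varepsilon$ are independent, the conditional second moment of the difference is, with probability tending to one, at most
$$C\big[\operatorname{Var}\{\psi(\varepsilon)-\psi_0(\varepsilon)\}+\|EZZ^{\mathrm T}\|+\|W-d_0^{-1}I\|^2\big].$$
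This tends to zero by (12) and Lemmas 1 and 4. Replacing $\omega_i$ by $1/N$ then causes an error whose second moment, given the weights, is at most $CN\sum_i(\omega_i-1/N)^2$. This proves (15).

For any $c>0$, the Lindeberg term for the right side of (15) is at most a constant times
$$E\big[\psi_0(\varepsilon)^21\{|\psi_0(\varepsilon)|>cN^{1/4}\}\big]+\kappa^4N^{-1/2}\to0 .$$
So the right side converges in law to $N(0,E\psi_0^2/d_0^2)$. For (3), this variance is $\sigma_0^2$.

*The remainder.* Here $N_{\mathcal B}=N-n$. Lemmas 3 and 4 and (12) show that $H$ and $\hat H$ are within $o_p(1)$ of $d_0I$. With probability tending to one,
$$\hat\beta_{\mathrm F}-\beta=\hat H^{-1}(\xi+\zeta).$$
Since $E\|\xi\|^2\lesssim p/N$,
$$\sqrt N\,\|\hat H^{-1}(\xi+\zeta)-H^{-1}\xi\|=O_p(\Xi^Cp_*/\sqrt N).$$
This is $o_p(1)$, because $p_*/\sqrt N\le\Delta^{-1/2}+L/\sqrt N=O(\Delta^{-1/3})$. Apply (15) with $W=H^{-1}$ and $\omega_i=1\{i\notin\mathcal P\}/(N-n)$. The estimator uses only the pilot and pooled sums, so its law is the same for every storage. Theorem 1 follows. ∎

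*Corollary 1.* Given the set of retained indices, the retained records are independent and follow (1) with the same $F$. Their covariates have mean $\mu_N\to\mu$ and covariance $\Sigma_N\to\Sigma$, and satisfy (A1) with $\kappa=O(\log\Delta)$.

The retained fractions of the pilot and of the other records tend to one in probability, which affects only constants in the proofs. The resulting linear term differs from that in (4) by $o_p(1)$, since
$$E\big\|\Sigma_N^{-1}(X-\mu_N)1\{\|X\|\le\log\Delta\}-\Sigma^{-1}(X-\mu)\big\|^2\to0$$
and $\psi_0(\varepsilon)$ is centred and independent of $X$. ∎

*Rounding, as used in Remark 2.* If $X\sim N(0,I_p)$, all summands in Algorithm 1 have entries bounded by $N$ with probability tending to one. Round each real entry to a multiple of $N^{-3}$. The sums can then be recovered from addition modulo an integer of order $N^5$, using $O(Jp^2L)$ bits in all.

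On the event of Lemma 4, $|P_{\mathcal B}e^{\mathrm is_jr}|\ge\lambda/4$. Rounding therefore changes $\hat S$ and $\hat H$ by $\lesssim JpN^{-3}$ in norm, and changes $\hat\beta_{\mathrm F}$ by $o_p(N^{-1/2})$.

### A.4 Proof of Theorem 2

With probability tending to one, all batches have size $\{1+o(1)\}N/R$, and the event of Lemma 4 holds for each. Condition on the pilot, the labels and the first batch. Put $W=\hat H_1^{-1}$, so that $\|W-d_0^{-1}I\|=o_p(1)$, and put $\Lambda_l=W(\hat H_1-\hat H_l)$.

On these events, $\|\Lambda_l\|\le\vartheta$ for a deterministic $\vartheta\lesssim\sqrt{p_*R/N}$, which tends to zero. The recursion reads
$$\theta_l-\delta=\Lambda_l(\theta_{l-1}-\delta)+W(\xi_l+\zeta_l).$$
Therefore
$$\theta_l-\delta-W\xi_l=\sum_{k=2}^{l-1}\Lambda_l\cdots\Lambda_{k+1}W\xi_k+\sum_{k=2}^l\Lambda_l\cdots\Lambda_{k+1}W\zeta_k-\Lambda_l\cdots\Lambda_2\delta .$$

In the first sum, replace each $\Lambda_j$ by $\Lambda_j1\{\|\Lambda_j\|\le\vartheta\}$. This changes nothing on the events above. The product preceding $\xi_k$ is independent of $\xi_k$, and $\|E\xi_k\xi_k^{\mathrm T}\|\lesssim R/N$. Hence the inner product of the modified sum with $a$ has expected absolute value $\lesssim\vartheta\sqrt{R/N}$.

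The second sum has norm $\lesssim R\sqrt{p_*L}/N$. For $l>R_0$, the last term has norm at most $\vartheta^{R_0}\le1/N$. After multiplication by $\sqrt N$, all three bounds are
$$\lesssim R\sqrt{p_*L/N}\lesssim\sqrt{pL^6/N}\le\Delta^{-1/2}.$$

Averaging over $l>R_0$ gives
$$\sqrt N\,a^{\mathrm T}(\hat\beta_{\mathrm B}-\beta)=\frac{\sqrt N}{R-R_0}\,a^{\mathrm T}W\sum_{l>R_0}\xi_l+o_p(1).$$
This average gives weight $\{1+o(1)\}/N$ to each of $\{1-o(1)\}N$ records. It gives weight zero to the rest, which include the pilot and the first batch. Equation (15) completes the proof. ∎

### A.5 Proof of Theorem 3

The preceding proofs use only that $\psi\in\Psi$ is determined by the pilot and satisfies (12), with $\psi_0$ centred in $L^2(F)$ and $d_0>0$. We verify (12) for $\psi_0=-f'/f$.

Integration by parts gives $E\psi'(\varepsilon)=E\{\psi(\varepsilon)\psi_0(\varepsilon)\}$ for $\psi\in\Psi$. Hence
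$$E\{\psi(\varepsilon)^2-2\psi'(\varepsilon)\}=\|\psi-\psi_0\|^2_{L^2(F)}-\mathcal I .\tag{16}$$
The left side equals $\iint c(s)c(t)\varphi(s+t)\,ds\,dt-2\mathrm i\int tc(t)\varphi(t)\,dt$. The pilot criterion is the same expression with $\varphi(t)$ replaced by $P_{\mathcal P}e^{\mathrm itr}$. Uniformly over $\Psi$, their difference is therefore
$$\lesssim\int_{-2T}^{2T}|P_{\mathcal P}e^{\mathrm it\varepsilon}-\varphi(t)|\,dt+\|P_{\mathcal P}XX^{\mathrm T}\|^{1/2}\|\delta\| .$$

The integral has expectation at most $4T/\sqrt n$. The net argument of Lemma 4 gives $\|P_{\mathcal P}XX^{\mathrm T}\|=O_p(\kappa^2)$, because $n\ge p$. By Lemmas 1 and 2, the difference is $o_p(1)$.

Smooth compactly supported functions are dense in $L^2(F)$. Each is a uniform limit of members of $\Psi^\circ$ as $T\to\infty$: truncate its Fourier transform and average it over the cells. Thus (16) forces $\|\psi-\psi_0\|_{L^2(F)}\to0$ in probability for the minimizer. It follows that $E\psi'(\varepsilon)\to\mathcal I$, which proves (12).

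Finally, the inner product in $L^2(F)$ of the score (3) with $-f'/f$ is $\sum_mf(b_m)$. Cauchy–Schwarz gives $1/\mathcal I\le\sigma_0^2$. ∎

### A.6 Proof of Theorem 4

We perturb the law of the non-pilot records so that the linear term in (4) shifts while the law of the summary hardly changes. The perturbation matches moments along a hidden direction, a device from statistical query lower bounds (Diakonikolas et al. 2017).

Suppose that (4) holds along every sequence with $\|\beta\|\le1$, and hence uniformly on that ball. Since $n=o(N)$, the pilot records can be omitted from its linear term. Fix $\alpha>0$ with $2\alpha<1/2-\gamma$. Then fix $r_0\in(0,1/2)$ such that
$$9r_0^2<\alpha,\qquad 8r_0^2(1+\sqrt A)^2\le1 .$$

*Step 1: the uncertainty left by the pilot.* Let $\beta$ and $\beta^\dagger$ be independent, with first coordinate zero and the other coordinates independent $N(0,2r_0^2/p)$. In this proof set
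$$\tilde\beta=(\beta+\beta^\dagger)/2,\qquad \delta=\beta-\tilde\beta .$$
These vectors are independent. In probability, $\|\delta\|\to r_0$ and $\|\beta\|\to\sqrt2r_0<1$.

Let $\mathbf X$ be the pilot design matrix, and let $\mathbf X_-$ consist of its last $p-1$ columns. With probability tending to one, $\|\mathbf X\|\le2(\sqrt n+\sqrt p)$. In that case $\Omega=I_n-(2r_0^2/p)\mathbf X_-\mathbf X_-^{\mathrm T}$ is positive semidefinite.

On this event, generate the pilot responses as $2\mathbf X\tilde\beta$ plus an independent $N(0,\Omega)$ vector plus independent copies of $\varepsilon''$. Given $(\beta,\mathbf X)$, they have the correct law. Off the event set them to zero, at a cost of $o(1)$ in total variation.

Now $\delta$ is independent of $\tilde\beta$, the pilot and the master's randomization, and we condition on these three. Describe a non-pilot record by $(x,r)$, where $r=y-x^{\mathrm T}\tilde\beta$. Then $\Upsilon$ is a fixed function of $(x,r)$. Under the record's law $P_\delta$, $x$ is standard normal and $r$ has conditional density $f(r-x^{\mathrm T}\delta)$. We may restrict attention to $r_0^2/2\le\|\delta\|^2\le3r_0^2/2$.

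*Step 2: the perturbation.* Let $D=\lceil4A\rceil$. The density $f$ is positive and continuous, so $\psi_0$ is locally integrable. Since $\psi_0$ is not a polynomial, its $D$th distributional derivative is nonzero. Hence there are a smooth compactly supported $w$ and a compact interval $\mathcal A$ of positive length such that
$$\int\psi_0(r-r_0z)w^{(D)}(z)\,dz>0\qquad(r\in\mathcal A).$$

Let $h$ be $w^{(D)}$ divided by the standard normal density, and scale $w$ so that $|h|\le1$. Under the normal law, $h$ is orthogonal to all polynomials of degree below $D$. Define
$$Q=N(0,I_p)\otimes\operatorname{Unif}(\mathcal A),\qquad t_\delta(x,r)=\operatorname{sign}(x_1)\,h(x^{\mathrm T}\delta/\|\delta\|),$$
$$P'_\delta=P_\delta+N^{-1/2}t_\delta Q .$$

We have $\int t_\delta\,dQ=0$, and $f(r-x^{\mathrm T}\delta)$ is bounded below on the support of $t_\delta Q$. So $P'_\delta$ is a probability law for large $N$, and $dP'_\delta/dP_\delta=1+O(N^{-1/2})$ uniformly. As $\|\delta\|\to r_0$,
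$$\int x_1\psi_0(r-x^{\mathrm T}\delta)\,t_\delta\,dQ\to\theta_*>0 .\tag{17}$$

Let $\delta'$ be an independent copy of $\delta$, and use the inner product of $L^2(Q)$. The Hermite expansion of $h$ gives $|\langle t_\delta,t_{\delta'}\rangle|\le|\cos\angle(\delta,\delta')|^D$, so $E\langle t_\delta,t_{\delta'}\rangle^2\le Cp^{-D}$. This expectation is the squared Hilbert–Schmidt norm of the operator $E(t_\delta\otimes t_\delta)$. For every fixed $v\in L^2(Q)$, therefore,
$$E_\delta|\langle t_\delta,v\rangle|\le Cp^{-D/4}\|v\|_{L^2(Q)}\le CN^{-1}\|v\|_{L^2(Q)} .\tag{18}$$

*Step 3: the summary does not detect the perturbation.* The Gaussian component of $\varepsilon$ gives $f(r-u)\ge ce^{-u^2}$ for $r\in\mathcal A$ and all $u$. The set $\{|x^{\mathrm T}\delta|\le3r_0\sqrt L\}$ has $Q$-probability at least $1-2N^{-3}$. Let $Q_\delta$ be $Q$ conditioned on this set. Since $9r_0^2<\alpha$, both $P_\delta$ and $P'_\delta$ dominate $N^{-\alpha}Q_\delta$ for large $N$.

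Change the laws of the $N-n$ records from $P_\delta$ to $P'_\delta$ one at a time. At any step, each other record can be generated by drawing from $Q_\delta$ with probability $N^{-\alpha}$, and from a remainder law otherwise. Except with probability $O(N^{-2})$, at least $N_0=\lfloor N^{1-2\alpha}\rfloor$ of them come from $Q_\delta$.

Up to $O(N^{-2})$ in total variation, the sum of $\Upsilon$ over the other records thus has an independent summand consisting of $N_0$ draws from $Q$. Let $z_0,\dots,z_{N_0}$ be independent with law $Q$, and let $U=\sum_{i=0}^{N_0}\Upsilon(z_i)$. Convolution with a probability law does not increase total variation. So each step changes the law of the summary by at most
$$N^{-1/2}\big[E|E\{t_\delta(z_0)\mid U\}|+O(N^{-2})\big].\tag{19}$$

Let $\pi_U$ be the conditional density of $z_0$ given $U$, with respect to $Q$. It does not depend on $\delta$. Since the $z_i$ are independent, their mutual informations with $U$ sum to at most the entropy of $U$. By symmetry,
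$$E\int\pi_U\log\pi_U\,dQ\le B/N_0 .$$

The function $x\log x-x+1$ is nonnegative, and is at least $x$ for $x\ge e^2$. Hence $E\int\pi_U1\{\pi_U>e^2\}\,dQ\le B/N_0$. Apply (18) to $v=\pi_U1\{\pi_U\le e^2\}$, and use $|t_\delta|\le1$ for the rest. This gives
$$E_\delta E|E\{t_\delta(z_0)\mid U\}|\le B/N_0+C/N .$$

Summing (19) over the steps, the expected total variation distance between the two laws of the summary is
$$O\big(\sqrt N\,B/N_0+N^{-1/2}\big)=o(1).$$

*Step 4: contradiction.* Let $\mathbf P$ and $\mathbf P'$ be the joint laws of all variables when the non-pilot records follow $P_\delta$ and $P_\delta'$, respectively. Outside the range of $\|\delta\|$ fixed in Step 1, take $P'_\delta=P_\delta$.

The likelihood ratio has second moment at most $(1+C/N)^N\le e^C$. Thus the remainder in (4), which is $o_p(1)$ under $\mathbf P$, is also $o_p(1)$ under $\mathbf P'$.

Recall that $\beta_1=0$, and put $\sigma^2=E\psi_0(\varepsilon)^2/d_0^2$. By the Lindeberg theorem and (17),
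$$\sqrt N\hat\beta_1\xrightarrow{d}N(0,\sigma^2)\ \text{under }\mathbf P,\qquad \sqrt N\hat\beta_1\xrightarrow{d}N(\theta_*/d_0,\sigma^2)\ \text{under }\mathbf P' .$$
But $\hat\beta_1$ is a function of the pilot, the randomization and the summary. By Step 3, its two laws are within $o(1)$ in total variation. This is a contradiction. ∎

## References

Ben-Moshe D (2021) Identification of linear regressions with errors in all variables. Econom Theory 37:633–663

Bickel PJ (1975) One-step Huber estimates in the linear model. J Am Stat Assoc 70:428–434

Bickel PJ (1982) On adaptive estimation. Ann Stat 10:647–671

Chen C, Gu Y, Zou H, Zhu L (2023) Distributed sparse composite quantile regression in ultrahigh dimensions. Stat Sin 33:1143–1167

Chen X, Liu W, Zhang Y (2019) Quantile regression under memory constraint. Ann Stat 47:3244–3273

Cox DD (1985) A penalty method for nonparametric estimation of the logarithmic derivative of a density function. Ann Inst Stat Math 37:271–288

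Diakonikolas I, Kane DM, Stewart A (2017) Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. Proc 58th IEEE Symp Found Comput Sci, 73–84

Erdős P, Turán P (1937) On interpolation I. Ann Math 38:142–155

Fernandes M, Guerre E, Horta E (2021) Smoothing quantile regressions. J Bus Econ Stat 39:338–357

He X, Pan X, Tan KM, Zhou WX (2023) Smoothed quantile regression with large-scale inference. J Econom 232:367–388

Huggins JH, Adams RP, Broderick T (2017) PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. Adv Neural Inf Process Syst 30

Jiang R, Hu X, Yu K, Qian W (2018) Composite quantile regression for massive datasets. Statistics 52:980–1004

Jin J, Hao C, Chen Y (2025) Composite quantile regression for a distributed system with non-randomly distributed data. Stat Pap 66:1

Jin J, Liang Q (2026) Communication-efficient distributed composite quantile regression via convolution smoothing and Poisson subsampling. As cited in Wu and Shi (2026)

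Jordan MI, Lee JD, Yang Y (2019) Communication-efficient distributed statistical inference. J Am Stat Assoc 114:668–681

Li K, Wang B (2026) Clouded representatives and score matching for distributed quantile regression. arXiv:2611.07273

Pan R, Ren T, Guo B, Li F, Li G, Wang H (2022) A note on distributed quantile regression by pilot sampling and one-step updating. J Bus Econ Stat 40:1691–1700

Polyak BT, Juditsky AB (1992) Acceleration of stochastic approximation by averaging. SIAM J Control Optim 30:838–855

Tan KM, Battey H, Zhou WX (2022) Communication-constrained distributed quantile regression with optimal statistical guarantees. J Mach Learn Res 23(272):1–61

Vershynin R (2018) High-dimensional probability. Cambridge University Press, Cambridge

Volgushev S, Chao SK, Cheng G (2019) Distributed inference for quantile regression processes. Ann Stat 47:1634–1662

Wu X, Shi JQ (2026) Heterogeneity-calibrated Byzantine-robust distributed composite quantile regression. arXiv:2609.19701

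Yeredor A (2000) Blind source separation via the second characteristic function. Signal Process 80:897–902

Zou H, Yuan M (2008) Composite quantile regression and the oracle model selection theory. Ann Stat 36:1108–1126
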